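\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\definition}[1]{\textbf{#1}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Solution Form for\\ Lattice Graph Percolation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filter design on a random network calls for information about the eigenvalues of its adjacency matrix. Kruzick and Moura studied the network obtained by keeping each link of a $D$-dimensional lattice graph, meaning a Cartesian product of complete graphs, independently with probability $p$. They showed that the matrix solving Girko's canonical equations for this model, under the usual analyticity and sign conditions, is a linear combination of $2^D$ fixed Kronecker products. Their proof combines Girko's uniqueness theorem with a classification of permutation invariant matrices. This paper proves the same theorem, for all lattice sizes and all $p$, with neither ingredient. One application of the resolvent identity, followed by analytic continuation, identifies any such solution with a resolvent of the mean matrix. Formulas for the $2^D$ coefficients in terms of one scalar function follow, and existence and uniqueness are recovered from the equation for that function.
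\end{abstract}

\section{Introduction}

Graph signal processing builds filters as polynomials in a shift matrix, usually an adjacency or Laplacian matrix of the network \cite{SM,Shuman}. The response of such a filter is the value of the polynomial on the spectrum, so tasks such as consensus acceleration depend on where the eigenvalues lie \cite{KF}. When links fail at random, a deterministic substitute for the eigenvalue distribution is needed. Girko's stochastic canonical equations supply one \cite{Girko}, at the price of a nonlinear system with one unknown function for each node. Avrachenkov, Cottatellucci, and Kadavankandy applied this method to stochastic block models \cite{ACK}.

Kruzick and Moura applied it to bond percolation on $D$-dimensional lattice graphs. Their main theorem \cite[Theorem~2]{KM} states that the solution matrix is described by only $2^D$ coefficients, whatever the number of nodes. The proof has three stages. It checks Girko's hypotheses to obtain uniqueness, classifies the matrices fixed by all permutations acting within the lattice dimensions, and shows that these permutations carry solutions to solutions. The same reasoning underlies their extension to link probabilities that vary with the dimension \cite{KM2}. A condensed form, in which node transitivity forces equal diagonal entries, is sketched for directed networks in \cite{KM3}. The theorem could also be deduced from the convergent matrix iteration of Helton, Rashidi Far, and Speicher \cite{HRS}, which rests on the Earle--Hamilton fixed point theorem. Each of these routes starts from a general theorem about the full nonlinear system.

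This paper gives a proof that needs no such theorem and no permutations. Given a solution, replace all of its diagonal entries by the first one and substitute the result into the equation. The matrix that comes out has the required form, and one inequality shows that it equals the given solution. Estimating a difference of resolvents far from the real axis and then continuing analytically is a standard way to prove uniqueness for systems of this type; see, for example, \cite{HLN}. The change made here is that the second matrix is built from the first and is not assumed to be a solution. As a result, the entire proof is about as long as the uniqueness argument that a symmetry proof needs before it can begin.

Section~\ref{SecBackground} fixes notation and states the canonical equations. Section~\ref{SecMain} proves the theorem of Kruzick and Moura as Theorem~\ref{MainThm}. Two supplements follow, neither of which is used in that proof. Corollary~\ref{MainCor} recovers their system of equations for the coefficients, and Theorem~\ref{ExistThm} proves directly the facts that \cite{KM} takes from Girko's theorem. Section~\ref{SecConclusion} closes the paper.

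\section{Background}\label{SecBackground}

\subsection{Random Graphs}

All graphs are finite, undirected, and without self-loops. The \definition{adjacency matrix} of a graph $\mathcal{G}$ is written $A(\mathcal{G})$, and $K_M$ denotes the adjacency matrix of the complete graph on $M$ nodes. It has zero diagonal and satisfies
\begin{equation}\label{Ksquare}
K_M^2=(M-2)K_M+(M-1)I_M.
\end{equation}
The \definition{bond percolation model} $\mathcal{G}_{\mathrm{perc}}(\mathcal{G},p)$ keeps all nodes of $\mathcal{G}$ and keeps each link independently with probability $p$.

\subsection{Spectral Statistics}

For a real symmetric matrix $W$, the \definition{empirical spectral distribution} $F_W(x)$ is the proportion of eigenvalues not exceeding $x$. The \definition{Stieltjes transform} of a distribution $F$ is $S_F(z)=\int(x-z)^{-1}\,dF(x)$ for $\im z\neq0$.

Let $\|\cdot\|$ denote the Euclidean norm and its operator norm. If $B$ is real symmetric, $\im z\ne0$, and $T$ is diagonal with $\im z\,\im T_{jj}\geq0$ for all $j$, then $B-zI-T$ is invertible and obeys the usual \definition{resolvent bound}
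\begin{equation}\label{ResBound}
\left\|(B-zI-T)^{-1}\right\|\leq\frac{1}{|\im z|}.
\end{equation}
Indeed, for a unit vector $\mathbf{v}$ the imaginary part of $\mathbf{v}^*(B-zI-T)\mathbf{v}$ has modulus at least $|\im z|$, so $\|(B-zI-T)\mathbf{v}\|\geq|\im z|$.

\subsection{Stochastic Canonical Equations}

Let $W$ be a random real symmetric $N\times N$ matrix with independent entries on and above the diagonal. Put $B=\operatorname{E}[W]$ and $H=W-B$. The \definition{class $L$} consists of the analytic functions $c$ on $\mathbb{C}\setminus\mathbb{R}$ with $\im z\,\im c(z)>0$. For $c_1,\ldots,c_N\in L$, define a diagonal matrix $\Sigma(z)$ and a matrix $C(z)$ by
\begin{gather}
\Sigma_{jj}(z)=\sum_{k=1}^N\operatorname{E}\left[H_{jk}^2\right]c_k(z),\label{SigmaDef}\\
C(z)=\left(B-zI-\Sigma(z)\right)^{-1}.\label{CDef}
\end{gather}
The inverse exists by \eqref{ResBound}, so $C$ is analytic. Girko's \definition{canonical system}, also called the K1 equation, is
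\begin{equation}\label{K1}
c_k(z)=C_{kk}(z),\qquad k=1,\ldots,N.
\end{equation}

Girko's theorem \cite{Girko}, as quoted in \cite[Theorem~1]{KM}, concerns sequences of such matrices in which the row sums of $|B_{jk}|$ and of $\operatorname{E}[H_{jk}^2]$ are uniformly bounded and the rows of $H$ satisfy a Lindeberg condition. It asserts that \eqref{K1} has a unique solution in $L$, and that the distribution $F_N$ with Stieltjes transform $\frac1N\tr C(z)$ almost surely satisfies $F_W(x)-F_N(x)\to0$ for almost all $x$. Thus $F_N$ is called a \definition{deterministic equivalent}. This theorem explains the interest of \eqref{K1}, but no proof below uses it.

\section{Main Results}\label{SecMain}

Fix positive integers $M_1,\ldots,M_D$, not all equal to $1$. The \definition{lattice graph} $\mathcal{G}_{\mathrm{lat}}$ has node set $\prod_d\{1,\ldots,M_d\}$, and two nodes are linked when they disagree in exactly one coordinate. There are $N=\prod_dM_d$ nodes, each of degree $\gamma=\sum_d(M_d-1)$. For $\bi=(i_1,\ldots,i_D)\in\{0,1\}^D$, let
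\begin{equation}
Y_{\bi}=\bigotimes_{d=1}^DY_{di_d},\quad Y_{d0}=K_{M_d},\quad Y_{d1}=I_{M_d}.
\end{equation}
Then $Y_{1,\ldots,1}=I$, every other $Y_{\bi}$ has zero diagonal, and $A(\mathcal{G}_{\mathrm{lat}})$ is the sum of those $Y_{\bi}$ for which $\bi$ has exactly one zero.

For $p\in[0,1]$, the matrix under study is
\begin{equation}\label{Model}
W=\frac1\gamma A\left(\mathcal{G}_{\mathrm{perc}}(\mathcal{G}_{\mathrm{lat}},p)\right).
\end{equation}
Its mean is $B=\frac p\gamma A(\mathcal{G}_{\mathrm{lat}})$, and every row has the same total variance
\begin{equation}\label{RowSum}
\sigma^2=\sum_{k=1}^N\operatorname{E}\left[H_{jk}^2\right]=\frac{p(1-p)}{\gamma}.
\end{equation}
Equation \eqref{Form} in the next theorem is the conclusion of \cite[Theorem~2]{KM}.

\begin{theorem}[Solution Form]\label{MainThm}
Let $c_1,\ldots,c_N\in L$ be any solution of \eqref{K1} for the model \eqref{Model}. Then all $c_k$ equal one function $s$, and for $\im z\neq0$,
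\begin{equation}\label{Resolvent}
C(z)=\left(B-\left(z+\sigma^2s(z)\right)I\right)^{-1}.
\end{equation}
Moreover, there are scalars $\alpha_{\bi}(z)$ such that
\begin{equation}\label{Form}
C(z)=\sum_{\bi\in\{0,1\}^D}\alpha_{\bi}(z)\bigotimes_{d=1}^DY_{di_d}.
\end{equation}
\end{theorem}

\begin{proof}
The proof builds a matrix $R$ of the form \eqref{Form} and then shows that $C=R$.

The complex span $\mathcal{A}$ of the $Y_{\bi}$ contains $I$ and $B$, and each of its members has constant diagonal. It is closed under products by \eqref{Ksquare}, and hence under inverses by the Cayley--Hamilton theorem. Therefore
\begin{equation*}
R(z)=\left(B-zI-\sigma^2c_1(z)I\right)^{-1},
\end{equation*}
which exists by \eqref{ResBound}, belongs to $\mathcal{A}$. Since $R_{kk}=R_{11}$, equation \eqref{K1} gives
\begin{equation*}
|c_k-c_1|=\left|(C-R)_{kk}-(C-R)_{11}\right|\leq2\|C-R\|.
\end{equation*}

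By \eqref{RowSum}, the diagonal matrix $\Sigma-\sigma^2c_1I$ has entries $\sum_k\operatorname{E}[H_{jk}^2](c_k-c_1)$, so its norm is at most $2\sigma^2\|C-R\|$. The identity $C-R=C(R^{-1}-C^{-1})R$ and the bound \eqref{ResBound} now yield
\begin{equation}\label{Key}
\begin{aligned}
\|C-R\|&=\left\|C\left(\Sigma-\sigma^2c_1I\right)R\right\|\\
&\leq\frac{2\sigma^2}{|\im z|^2}\,\|C-R\|.
\end{aligned}
\end{equation}
Thus $C(z)=R(z)$ whenever $|\im z|^2>2\sigma^2$. Both sides are analytic, so the identity theorem, applied in each half-plane, gives $C(z)=R(z)\in\mathcal{A}$ for all nonreal $z$. All three claims follow with $s=c_1$.
\end{proof}

The coefficients can be read off from \eqref{Resolvent}. Define numbers $\lambda_{di}(j)$ and $q_{di}(j)$ for $i,j\in\{0,1\}$ by the table
\begin{equation*}
\begin{array}{c|cccc}
(i,j)&(0,0)&(0,1)&(1,0)&(1,1)\\ \hline
\lambda_{di}(j)&M_d-1&-1&1&1\\
q_{di}(j)&1&-1&1&M_d-1
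\end{array}
\end{equation*}
and put $b_{\bj}=\frac p\gamma\sum_d\lambda_{d0}(j_d)$ for $\bj\in\{0,1\}^D$. The system \eqref{CoeffSystem} below is that of \cite[Corollary~1]{KM}. It is obtained here by the classical change of basis between adjacency matrices and projections in a Bose--Mesner algebra \cite{BM}, of which $\mathcal{A}$ is an example.

\begin{corollary}[Stieltjes Transform and Coefficients]\label{MainCor}
In the setting of Theorem~\ref{MainThm}, equation \eqref{Form} holds with
\begin{equation}\label{Coeffs}
\alpha_{\bi}(z)=\frac1N\sum_{\bj\in\{0,1\}^D}\frac{\prod_dq_{di_d}(j_d)}{b_{\bj}-z-\sigma^2s(z)},
\end{equation}
and this is the only choice if all $M_d\geq2$. These coefficients satisfy $\frac1N\tr C=s=\alpha_{1,\ldots,1}$ and, for every $\bj\in\{0,1\}^D$,
\begin{equation}\label{CoeffSystem}
\sum_{\bi}\alpha_{\bi}\prod_{d=1}^D\lambda_{di_d}(j_d)=\frac{1}{b_{\bj}-z-\sigma^2\alpha_{1,\ldots,1}}.
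\end{equation}
\end{corollary}

\begin{proof}
Let $E_{dj}=\frac1{M_d}\sum_iq_{di}(j)Y_{di}$. Then $E_{d0}$ projects onto the constant vectors, $E_{d1}=I-E_{d0}$, and $K_{M_d}E_{dj}=\lambda_{d0}(j)E_{dj}$. The products $E_{\bj}=\bigotimes_dE_{dj_d}$ therefore sum to $I$ and satisfy $BE_{\bj}=b_{\bj}E_{\bj}$. By \eqref{Resolvent},
\begin{equation*}
C=\sum_{\bj}\frac{E_{\bj}}{b_{\bj}-z-\sigma^2s},
\end{equation*}
and expanding each $E_{\bj}$ gives \eqref{Coeffs}. If all $M_d\geq2$, the $Y_{\bi}$ are nonzero with disjoint supports, so the coefficients are unique. Comparing diagonals in \eqref{Form} gives $s=\alpha_{1,\ldots,1}$. Lastly, the table shows that $\sum_i\lambda_{di}(j)q_{di}(j')$ equals $M_d$ if $j=j'$ and $0$ otherwise, which turns \eqref{Coeffs} into \eqref{CoeffSystem}.
\end{proof}

\begin{remark}[Other Models]
Taking $\mathcal{A}$ to be the set of polynomials in $B$, the same proof gives \eqref{Resolvent} whenever all powers of $B$ have constant diagonal and all rows have the same total variance $\sigma^2$. This includes the non-uniform lattice model of \cite{KM2}. It also includes uniform percolation of any walk-regular graph \cite{GM}, that is, a graph in which the number of closed walks of each length is the same at every node. Node transitivity is not required.
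\end{remark}

In \cite{KM}, Girko's theorem provides the solution and its connection with $F_W$. For completeness, the last result derives both without it. Let $\beta_1,\ldots,\beta_N$ be the eigenvalues of $B$. The normalized trace of \eqref{Resolvent} is Pastur's equation \cite{Pastur}
\begin{equation}\label{Scalar}
s=g\left(z+\sigma^2s\right),\quad g(w)=\frac1N\sum_{k=1}^N\frac1{\beta_k-w}.
\end{equation}
Its unique solvability is classical, and the Cauchy--Schwarz step below follows Biane \cite{Biane}. Two textbook facts on Stieltjes transforms are used \cite[Ch.~3]{CD}. First, an analytic self-map $s$ of the upper half-plane with $\mathrm{i}y\,s(\mathrm{i}y)\to-1$ as $y\to\infty$ is the transform of a probability distribution. Second, probability distributions converge weakly if their transforms converge pointwise to that of a probability distribution.

\begin{theorem}[Existence, Uniqueness, and Approximation]\label{ExistThm}
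For the model \eqref{Model}, the system \eqref{K1} has exactly one solution in $L$, and $s$ is the Stieltjes transform of a probability distribution $F_N$. Along any sequence of these models with $N\to\infty$, every realization satisfies $F_W(x)-F_N(x)\to0$ for all $x\neq0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{MainThm}, every solution of \eqref{K1} in $L$ has the form $c_k=s$ with $s$ solving \eqref{Scalar}. Conversely, every solution $s\in L$ of \eqref{Scalar} gives a solution of \eqref{K1}, because resolvents of $B$ lie in $\mathcal{A}$ and so have constant diagonal. By conjugation it suffices to treat $\eta=\im z>0$. The substitutions $w=z+\sigma^2s$ and $s=g(w)$ match the roots of \eqref{Scalar} having $\im s>0$ with the roots of
\begin{equation}\label{hEq}
h(w):=w-\sigma^2g(w)=z,\qquad\im w>0.
\end{equation}

The polynomial $(h(w)-z)\prod_k(w-\beta_k)$ differs from $(w-z)\prod_k(w-\beta_k)$ only in terms of degree at most $N-1$. Its $N+1$ roots therefore sum to $z+\sum_k\beta_k$, so one of them has positive imaginary part and solves \eqref{hEq}. Next, put
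\begin{equation*}
\kappa(w,w')=\frac{\sigma^2}N\sum_{k=1}^N\frac1{(\beta_k-w)(\beta_k-w')}.
\end{equation*}
The imaginary part of \eqref{hEq} reads $(1-\kappa(w,\bar w))\im w=\eta$, so $\kappa(w,\bar w)<1$. By Cauchy--Schwarz, $|\kappa(w,w')|<1$ for any two solutions $w,w'$ of \eqref{hEq}, equal or not. Since
\begin{equation*}
h(w)-h(w')=(w-w')\left(1-\kappa(w,w')\right),
\end{equation*}
the solution is unique. Since $h'(w)=1-\kappa(w,w)\neq0$, it is analytic in $z$ by the inverse function theorem. This proves the first claim.

For the rest, $|s|\leq1/\eta$ and $\frac1N\sum_k\beta_k^2=p^2/\gamma$ give
\begin{equation*}
|zs+1|=\left|\frac1N\sum_{k=1}^N\frac{\beta_k-\sigma^2s}{\beta_k-w}\right|\leq\frac{p}{\eta\sqrt\gamma}+\frac{\sigma^2}{\eta^2}.
\end{equation*}
Letting $\eta\to\infty$ shows that $F_N$ exists. As $N\to\infty$, the inequality $N\leq2^\gamma$ forces $\gamma\to\infty$. Hence $s(z)\to-1/z$, and $F_N$ converges weakly to the unit mass at $0$. So does $F_W$, by Chebyshev's inequality, because $\frac1N\tr W^2\leq1/\gamma$ for every realization. The two distribution functions thus have the same limit at each $x\neq0$.
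\end{proof}

\section{Conclusion}\label{SecConclusion}

The solution form of Kruzick and Moura follows from two properties of lattice graph percolation: the rows have equal total variance, and the mean lies in an algebra of matrices with constant diagonal. Given these, the inequality \eqref{Key} shows that any solution in $L$ is a resolvent of the mean, and the remaining questions about the canonical system reduce to one scalar equation. The approximation in Theorem~\ref{ExistThm} is stated at the scaling $1/\gamma$ used for Girko's theorem in \cite{KM}, where both distributions concentrate at the origin. It makes no claim about finer scales or about the small spectral components seen in the simulations of \cite{KM}. The separate comparison with the row-normalized adjacency matrix in \cite[Theorem~3]{KM} has not been revisited.

\end{document}
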